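# Sampling individual eigenvalues of random orthogonal and unitary matrices in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that samples any one eigenvalue of a Haar-distributed matrix of order $n$ without sampling the whole spectrum. Given an index $k$ and access to a fixed array of random bits, it returns the $k$th eigenphase in $(\log(n/\varepsilon))^{O(1)}$ bit operations, and it stores nothing between calls. With probability at least $1-\varepsilon$, all $n$ answers are within $\varepsilon$ of the ordered eigenphases of a single Haar-distributed matrix. This holds for the unitary, orthogonal, special orthogonal, and compact symplectic groups, and for orthogonal matrices of determinant $-1$. For unitary matrices with prescribed determinant it holds up to a common rotation of the spectrum by an angle $O(n^{-3/2}\log(n/\varepsilon))$. The method rests on a representation of the spectrum, accurate in total variation, as a Gaussian mixture of finitely dependent sequences. The exponent in the cost is not optimized.

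**AMS subject classifications.** 15B52, 60B20, 65C10, 65F15.

## 1 Introduction

The eigenvalues of random unitary and orthogonal matrices are the standard model for the spectra of chaotic quantum systems and for the zeros of $L$-functions [14]. The relevant matrices can be enormous: a system of $m$ qubits evolves by a unitary matrix of order $2^m$. Such a spectrum cannot be written down, but one may still wish to inspect parts of it.

We consider the groups $U(n)$, $O(n)$, and $SO(n)$, the set $O^-(n)$ of orthogonal matrices of determinant $-1$, and, for even $n$, the group $Sp(n)$ of unitary symplectic matrices of order $n$. Each carries its Haar probability measure, which for $O^-(n)$ is obtained from that of $O(n)$ by conditioning. We write the eigenvalues as $e^{\mathrm i\theta_k}$, with $0\le\theta_1\le\dots\le\theta_n<2\pi$.

Generating a Haar matrix and diagonalizing it takes $O(n^3)$ operations. Fasi and Robol [13] reduce this to $O(n^2)$ by sampling a factored Hessenberg form with $O(n)$ random parameters; see also the models of Killip and Nenciu [19]. Divide-and-conquer eigensolvers [8, 16] offer a route to nearly linear cost. Any method that begins by generating such a condensed form, however, spends at least $n$ operations before it returns one eigenvalue.

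We show that this cost can be avoided. Fix an array $\omega$ of independent random bits, any one of which can be read by giving its address. Our main result, Theorem 6.2, provides a deterministic map $(k,\omega)\mapsto\tilde\theta_k$ that is computable in $(\log(n/\varepsilon))^{O(1)}$ bit operations. With probability at least $1-\varepsilon$, the *entire* vector $(\tilde\theta_1,\dots,\tilde\theta_n)$ is within $\varepsilon$ of the ordered phases of one Haar matrix from any of the five ensembles above. Eigenvalues can therefore be requested in any number, adaptively, or by processors that never communicate, and the answers have the correct joint distribution up to these errors. For $SU(n)$ we obtain the same conclusion only up to a small common rotation. As an application, assuming quantum-secure one-way functions, we construct pseudorandom unitary matrices whose exponentially large powers are efficiently computable and still look random.

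The obstacle is that the eigenvalues interact at all distances, and the fluctuation of $\theta_k$ receives equal contributions from about $\log n$ scales. We remove this interaction by conditioning on noisy observations of the traces of powers of the matrix. In Section 3 we prove that the observations are Gaussian up to an exponentially small error. In Section 4 we show that, for the right noise level, the conditioned eigenvalues form a crystal with short-range interaction and uniformly convex energy. In Section 5 we prove that distant parts of this crystal decouple, and in Section 6 we assemble the algorithm.

Access of this kind to large random objects was introduced by Goldreich, Goldwasser, and Nussboim [15] and developed for combinatorial models in [5]. We are not aware of an earlier method of sublinear cost that gives consistent access to Haar eigenvalues by rank. Devroye and Hamdan [9] sample one uniformly chosen eigenvalue of a Gaussian Hermitian matrix in expected time $O(n^{2/3})$. Determinantal algorithms [17] can sample the eigenvalues in a short arc, but this does not give their ranks. Nikeghbali [23] represents the law of each ordered eigenvalue separately by independent variables, and points out that the joint law is not reproduced.

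Several ingredients have a history. Decomposing a measure by Gaussian observations is the idea behind stochastic localization [11]; see also [3]. For $U(n)$, and without the random field, our crystal is of the type studied by Sutherland [24] and Forrester [4]. The Gaussian behavior of traces goes back to Diaconis and Shahshahani [10], and Johansson and Lambert [18] prove it in total variation for almost $\sqrt n$ traces. We need nearly $n$ traces, but only after noise has been added, and our proof uses the commutator calculation behind bosonization [21]. The wavelet synthesis in Section 6.1 is in the spirit of [12].

Finally, we fix some notation. We take $\varepsilon=2^{-p}$ with $p$ a positive integer, and set
$$R=C_0(\lceil\log n\rceil+p),$$
where $C_0$ is a large absolute integer constant. The letters $c$ and $C$ denote positive absolute constants that do not depend on $C_0$ and may change from line to line. A quantity is *negligible* if it is at most $Cn^Ce^{-cR}$, and $\operatorname{poly}(R)$ denotes a quantity at most $R^C$. Distances between probability laws are in total variation. From Section 3 to Section 6.1 we assume that $n\ge R^{C_1}$ for a large absolute constant $C_1$. Smaller orders are treated directly in the proof of Theorem 6.2.

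## 2 Eigenvalue densities and log-concave sampling

In this section we recall the facts on which the construction is based.

### 2.1 The eigenvalue distribution

In the *unitary case* $U(n)$ there are $N=n$ free phases $x_i$, with density proportional to $\prod_{i<j}\sin^2\frac{x_j-x_i}2$. We set $h=d=n$, $\gamma=1$, and $\alpha=\beta=0$.

In the *reflected cases* the eigenvalues are $e^{\pm\mathrm ix_1},\dots,e^{\pm\mathrm ix_N}$, possibly together with fixed eigenvalues $\pm1$. The free phases $x_i\in(0,\pi)$ have density proportional to
$$\prod_{i<j}\sin^2\frac{x_j-x_i}2\,\sin^2\frac{x_j+x_i}2\ \prod_i\sin^{2\alpha}\frac{x_i}2\,\cos^{2\beta}\frac{x_i}2 .$$
Here $(\alpha,\beta)$ is $(0,0)$ for $SO(2N)$, $(1,0)$ for $SO(2N+1)$, $(0,1)$ for $O^-(2N+1)$, and $(1,1)$ for $O^-(2N+2)$ and $Sp(2N)$. We set $h=2N-2$, $d=2N+\alpha+\beta-1$, and $\gamma=2$. These are Weyl's formulas [14, 22]. In all cases $n-4\le h\le n$ and $|d-n|\le1$.

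Let $\mathcal H$ be the Hilbert space with orthonormal basis $e^{\mathrm imx}$, $m\in\mathbb Z+\frac{d-1}2$, and let $P$ project onto the frequencies $|m|<d/2$. Let $\mathcal H_0=\mathcal H$ in the unitary case. In the reflected cases, let $\mathcal H_0$ consist of the even functions if $\alpha=0$ and of the odd functions if $\alpha=1$. We write $\operatorname{tr}_0$ for the trace over $\mathcal H_0$.

The density of the unordered free phases is $|\Psi|^2$, where $\Psi$ is the normalized determinant formed from an orthonormal basis of $P\mathcal H_0$. For a bounded operator $B$ on $\mathcal H_0$, let $\widehat B$ be the sum of $N$ copies of $B$, one acting on each variable. Expanding $\widehat B\Psi$ in determinants gives, for $z\in\mathbb C$,
$$\|(\widehat B-z)\Psi\|^2=|\operatorname{tr}_0(PB)-z|^2+\|(I-P)BP\|_{\mathrm{HS}}^2. \tag{2.1}$$

The phases form a determinantal process. With $K_d(x)=\sin(dx/2)/(2\pi\sin(x/2))$, its kernel is $K_d(x-y)$ in the unitary case and $K_d(x-y)+(-1)^\alpha K_d(x+y)$ otherwise. In particular, in the reflected cases,
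$$\mathbb E\sum_i\cos kx_i=\tfrac14\big((-1)^\alpha+(-1)^{\beta+k}\big),\qquad 1\le k<d. \tag{2.2}$$

**Lemma 2.1.** *Except with negligible probability, the number of free phases in every interval $J$ differs from $h|J|/(2\pi)$ by at most $R/4$. Here $J$ is an arc of the circle in the unitary case, and a subinterval of $[0,\pi]$ otherwise.*

*Proof.* For fixed $J$ the count is a sum of independent Bernoulli variables [17, Theorem 7], with mean $h|J|/(2\pi)+O(1)$. The kernel is bounded by $C\min\{n,1/\operatorname{dist}(x,y)\}$, so the variance is $O(\log n)$. By Bernstein's inequality, a deviation of $R/8$ has negligible probability. Take a union bound over endpoints in a grid of mesh $1/n$, and use monotonicity in $J$. ∎

### 2.2 Sampling in low dimension

Let $\lfloor u\rfloor_q$ denote the vector $u$ with each coordinate rounded down to a multiple of $2^{-q}$. We use the following form of a theorem of Applegate and Kannan [1].

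**Lemma 2.2.** *Let $\Lambda\ge\max\{m,2\}$, let $H:\mathbb R^m\to[-\Lambda,+\infty]$ be convex, and let $u^*$ be a given point. Suppose that $H(u)\le\Lambda$ for $|u-u^*|\le1/\Lambda$ and $H(u)=+\infty$ for $|u-u^*|>\Lambda$. If $u$ has density proportional to $e^{-H}$, then $\lfloor u\rfloor_q$ can be sampled to within distance $2^{-q}$ with a number of bit operations that is always polynomial in $\Lambda$ and $q$. The algorithm uses $H$ only through polynomially many values of $e^{-H}$, each to polynomially many bits.*

*Proof.* The result of [1] concerns a function $F>0$ on a cube, with $\log F$ concave and Lipschitz. It states that the Metropolis walk for $F$ on a grid of inverse polynomial mesh mixes to within $2^{-q}$ in time polynomial in $q$, the dimension, the side of the cube, and the Lipschitz constant. We recall the reduction to this case.

Let $\mathcal K=\{(u,t):H(u)\le t\le T\}$. For a suitable $T\ge\Lambda+2$ of polynomial size, the $u$-marginal of the density proportional to $e^{-t}$ on $\mathcal K$ is within $2^{-q-1}$ of the target. The set $\mathcal K$ contains the ball of radius $1/\Lambda$ about $(u^*,\Lambda+1)$, so its gauge function $r$ about that point is convex and $\Lambda$-Lipschitz. Put $F=\exp(-t-L\max\{r-1,0\})$ with $L=2(m+2T)$.

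Along a ray, the radial density of $F$ is proportional to $r^me^{-ar-L\max\{r-1,0\}}$ with $|a|\le2T$. Its mass on $(1,\infty)$ is at most a constant times its mass on $[1-1/L,1]$. Hence $\mathcal K$ carries a constant fraction of the mass of $F$.

Run the walk on a cube containing $\mathcal K$, with cells on which $F$ varies by at most a factor $2$. Pick a uniform point $z$ in the resulting cell, and accept it with probability $\mathbf 1_{\mathcal K}(z)F(z)/(2F(\text{center}))$. Then $O(q)$ trials suffice. The gauge is computed by bisection. By convexity, an error $\delta$ in $H$ affects the membership test only where $|r-1|=O(\delta)$, so polynomially many bits suffice throughout. ∎

## 3 The distribution of noisy traces

Set
$$s=\frac Rh,\qquad M=\lfloor n/8\rfloor,\qquad a_k=\frac{\coth(sk)-1}{k}.$$
Our assumption on $n$ gives $s\le1/R$. Let $f_1,f_2,\dots$ list the functions $\sqrt{2\gamma a_k}\cos kx$ for $1\le k\le M$ and, in the unitary case only, also the functions $\sqrt{2\gamma a_k}\sin kx$. If $f_j$ has frequency $k$, put $v_j=ka_k$.

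Let $\eta_0,\eta_1,\dots$ be independent standard normal variables, independent of the matrix, and define
$$X_j=\sum_if_j(x_i),\qquad Y_j=X_j+\eta_j,\qquad \tau=\Big(\sum_ix_i+\sqrt s\,\eta_0\Big)\bmod2\pi .$$
The variable $\tau$ is a noisy observation of the determinant. It is used only in the unitary case, and should be ignored otherwise. Let $\mu_j=\mathbb EX_j$; this is zero in the unitary case and is given by (2.2) otherwise.

Denote by $\Gamma$ the law under which the $Y_j$ are independent normal variables with mean $\mu_j$ and variance $1+v_j$, and $\tau$ is independent of them and uniform on $[0,2\pi)$.

**Theorem 3.1.** *The distance between the law of $(Y,\tau)$ and $\Gamma$ is negligible.*

*Proof.* We show that the density of $(Y,\tau)$ nearly satisfies the differential equations of the Gaussian density.

Let $w$ be the $2\pi$-periodic density of $\sqrt s\,\eta_0$ modulo $2\pi$, and define
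$$\Phi(x;y,\tau)=\Psi(x)\,\sqrt{w\big(\tau-\textstyle\sum_ix_i\big)}\ \prod_j(2\pi)^{-1/4}e^{-(y_j-X_j)^2/4}.$$
The density of $(Y,\tau)$ is $\rho(y,\tau)=\|\Phi(\cdot\,;y,\tau)\|^2$.

Let $\sigma$ be the operator $e^{\mathrm imx}\mapsto\operatorname{sign}(m)e^{\mathrm imx}$. Let $\tilde f_j$ be the conjugate function of $f_j$, obtained by replacing $\cos$ by $\sin$ and $\sin$ by $-\cos$. The operator
$$B_j=f_j-\tfrac{\mathrm i}2(\sigma\tilde f_j+\tilde f_j\sigma)$$
preserves $\mathcal H_0$, and $B_j-f_j$ is skew-adjoint. Its matrix entry from frequency $m$ to frequency $m'$ is
$$\hat f_j(m'-m)\Big(1-\operatorname{sign}(m'-m)\frac{\operatorname{sign}m+\operatorname{sign}m'}2\Big).$$
If $|m|<d/2<|m'|$ and $|m'-m|\le M$, the three signs agree. Therefore $(I-P)B_jP=0$. Put $z_j=\operatorname{tr}_0(PB_j)$, so that $\operatorname{Re}z_j=\mu_j$, and let
$$\mathcal D_j=\widehat B_j-z_j+2v_j\,\partial_{y_j}.$$
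We claim that the $L^2$ norm of $\mathcal D_j\Phi$ in all the variables is negligible.

*Reduction to one variable.* Take the Fourier transform in $(y,\tau)$, with kernel $e^{\mathrm i(\xi\cdot y+\xi_0\tau)}$. It maps $\partial_{y_j}$ to $-\mathrm i\xi_j$. It maps $\Phi$ to a scalar function of $(\xi,\xi_0)$ times $\Psi(x)\prod_iE(x_i)$, where
$$E=e^{\mathrm i\psi},\qquad\psi(x)=\xi_0x+\sum_j\xi_jf_j(x).$$
By Plancherel's theorem,
$$\|\mathcal D_j\Phi\|^2=\mathbb E_{\xi,\xi_0}\big\|\big(\widehat{E^*B_jE}-z_j-2\mathrm iv_j\xi_j\big)\Psi\big\|^2 . \tag{3.1}$$
Here the $\xi_j$ are independent centered normal variables of variance $1/4$. The law of the independent integer $\xi_0$ is given by the squared Fourier coefficients of $\sqrt w$. In the reflected cases $\xi_0=0$.

Except with negligible probability,
$$|\psi'(z)|\le n/20\qquad\text{for }|\operatorname{Im}z|\le s/2. \tag{3.2}$$
To see this, note that on $[-\pi,\pi]$ both $\sqrt w$ and the periodization of $(2\pi s)^{-1/4}e^{-x^2/(4s)}$ differ from that Gaussian by $O(s^{-1/4}e^{-\pi^2/(4s)})$, which is negligible. The $l$th Fourier coefficient of the periodization is $O(e^{-sl^2})$. Hence $\mathbb P(|\xi_0|>n/40)$ is negligible. Moreover, at each point of the strip the centered Gaussian variable $\psi'-\xi_0$ has second moment at most
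$$C\sum_kk^2a_ke^{sk}\le C/s^2\le Cn^2/R^2 .$$
On each boundary line it is a trigonometric polynomial of degree at most $n$, so its supremum is at most twice its maximum on a grid of $Cn$ points. A union bound and the maximum principle give (3.2).

The norm inside (3.1) is always at most $n^C(1+|\xi_j|)$. We may therefore restrict the expectation to the event (3.2).

*The commutator.* We have
$$E^*B_jE=B_j-\tfrac{\mathrm i}2(Q\tilde f_j+\tilde f_jQ),\qquad Q=E^*\sigma E-\sigma .$$
The Fourier coefficients of $E$ are at most $1$ in modulus. Shifting the contour by $s/2$ and using (3.2) gives $|\hat E(l)|\le e^{-s|l|/4}$ for $|l|\ge n/8$. Now
$$Q_{mm'}=\sum_l\overline{\hat E(l-m)}\,(\operatorname{sign}l-\operatorname{sign}m')\,\hat E(l-m').$$
In a nonzero term, $|l|$ and $|m'|$ are at most $|l-m'|$, and so $|m|\le|l-m|+|l-m'|$. If $\max\{|m|,|m'|\}\ge n/4$, one of the two Fourier coefficients therefore has index at least $n/8$ in modulus. For given values of the two indices there are at most $|l-m'|+1$ choices of $l$. Thus the sum of $|Q_{mm'}|$ over all such $m,m'$ is negligible.

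Since $n/4+M<d/2$, the operators $(I-P)Q\tilde f_j$ and $(I-P)\tilde f_jQ$ have negligible trace norm.

With respect to $dy$, the kernel of $\sigma$ is $\frac{\mathrm i}{2\pi}\cot\frac{x-y}2$ for integer frequencies and $\frac{\mathrm i}{2\pi}\csc\frac{x-y}2$ for half-integer frequencies. The kernel of $Q$ is obtained by multiplying it by $e^{-\mathrm i(\psi(x)-\psi(y))}-1$. It is smooth, and $Q(x,x)=\psi'(x)/\pi$.

In the reflected cases $\psi$ is even, so $Q(x,-x)=0$. The traces of $Q\tilde f_j$ and $\tilde f_jQ$ over $\mathcal H_0$ are then half their traces over $\mathcal H$. In all cases,
$$\operatorname{tr}_0(Q\tilde f_j)=\operatorname{tr}_0(\tilde f_jQ)=\frac1{\gamma\pi}\int_0^{2\pi}\psi'\tilde f_j\,dx=-2v_j\xi_j .$$
Consequently $\operatorname{tr}_0(PE^*B_jE)-z_j-2\mathrm iv_j\xi_j$ and $\|(I-P)E^*B_jEP\|_{\mathrm{HS}}$ are negligible. The claim follows from (2.1) and (3.1).

*Conclusion.* Take inner products in $x$ at fixed $(y,\tau)$. We have $\partial_{y_j}\rho=2\operatorname{Re}\langle\Phi,\partial_{y_j}\Phi\rangle=\langle\Phi,(X_j-y_j)\Phi\rangle$, and hence
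$$\operatorname{Re}\langle\Phi,\mathcal D_j\Phi\rangle=(y_j-\mu_j)\rho+(1+v_j)\,\partial_{y_j}\rho .$$
By the Cauchy–Schwarz inequality,
$$\sum_j(1+v_j)\int\Big|\partial_{y_j}\log\rho+\frac{y_j-\mu_j}{1+v_j}\Big|^2\rho\,dy\,d\tau\le\sum_j\|\mathcal D_j\Phi\|^2 .$$
The variable $\tau$ is uniform by rotation invariance. Apply the Gaussian logarithmic Sobolev inequality [2] for each $\tau$. It bounds the relative entropy of $\rho$ with respect to $\Gamma$ by half the left-hand side. Pinsker's inequality completes the proof. ∎

## 4 The conditional distribution of the eigenvalues

We describe the phases by their displacements from a lattice. In the reflected cases we label them increasingly, and set $t_i=2\pi(i-1)/h$.

In the unitary case we extend the phases to an increasing sequence with $x_{i+n}=x_i+2\pi$. Shifting the labels by one changes $x_1+\dots+x_n$ by $2\pi$. There is thus a unique labeling for which $x_1+\dots+x_n+\sqrt s\,\eta_0=\tau\in[0,2\pi)$. We use this labeling, and set $t_i=\frac\tau n+\frac{2\pi}n\big(i-\frac{n+1}2\big)$.

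In all cases we write
$$x_i=t_i+2\pi u_i/h .$$
Let $\lambda=2\pi^2/R$ and $D=R^2$, and define
$$A(x)=\sum_{k=1}^Ma_k\cos kx,\qquad\varphi(x)=\sum_jY_jf_j(x)-(\gamma-1)A(2x).$$
Put $V(g)=-2\log(1-e^{-\lambda g})$ for $g>0$ and $V(g)=+\infty$ for $g\le0$. This function is nonnegative, decreasing, and convex. Put also
$$W_i(u_i)=\lambda u_i^2-\varphi(x_i)-2\alpha\log\sin\frac{x_i}2-2\beta\log\cos\frac{x_i}2 .$$
Terms with coefficient zero are omitted, and in the reflected cases $W_i=+\infty$ unless $0<x_i<\pi$.

The *crystal* $\nu$ is the law on $[-R,R]^N$ with density proportional to $e^{-H}$, where
$$H(u)=\sum_{i=1}^NW_i(u_i)+\sum_gV(g). \tag{4.1}$$
The second sum runs over the following *gaps*.

- In all cases it includes $g=(j-i)+u_j-u_i$ for $1\le j-i\le D$. In the unitary case $1\le i\le n$, and $u$ is extended periodically.
- In the reflected cases it also includes $g=(i+j-2)+u_i+u_j$ and $g=(2N-i-j)-u_i-u_j$ for $i<j$, whenever the integer in parentheses is at most $D$.

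We call $\varphi$ *regular* if
$$\|\varphi'\|_\infty\le h,\qquad\|\varphi''\|_\infty\le h^2/(2R). \tag{4.2}$$
In that case $W_i''\ge\lambda$, so the Hessian of $H$ is at least $\lambda I$.

**Theorem 4.1.** *Draw $(Y,\tau)$ from $\Gamma$, and then draw $u$ from $\nu$. The resulting law of $(Y,\tau,u)$ is at negligible distance from the one induced by a Haar matrix. Moreover, except with negligible probability, (4.2) holds even with its right-hand sides halved.*

*Proof.* By Bayes' formula, the true conditional density of $x$ is the Weyl density times $\exp(Y\cdot X-|X|^2/2)$, up to normalization. In the unitary case there is a further factor $\exp(-(\sum_ix_i-\tau)^2/(2s))$, and the domain is $x_1<\dots<x_n<x_1+2\pi$. Up to a constant,
$$\tfrac12|X|^2=2\sum_{i<j}A(x_j-x_i)+(\gamma-1)\Big(2\sum_{i<j}A(x_j+x_i)+\sum_iA(2x_i)\Big).$$
In the sums over pairs we replace $A$ by the full series $A_\infty$. This changes the exponent by a negligible amount, since $sM\ge R/9$.

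For $0<x<2\pi$ we have the identity
$$-2\log\sin\frac x2+2A_\infty(x)=\text{const}+\frac{(x-\pi)^2}{2s}+\sum_{m\in\mathbb Z}V\Big(\frac{h|x+2\pi m|}{2\pi}\Big). \tag{4.3}$$
Indeed, both sides are integrable and symmetric about $\pi$. The coefficient of $\cos kx$ on the left is $2\coth(sk)/k$. On the right, expanding $V(hx/2\pi)=2\sum_{l\ge1}e^{-\pi lx/s}/l$ gives
$$\frac2{sk^2}+4s\sum_{l\ge1}\frac1{s^2k^2+\pi^2l^2}.$$
The two agree by the partial fraction expansion of $\coth$.

We apply (4.3) to each $x_j-x_i$ and, in the reflected cases, to each $x_j+x_i$. In the unitary case the quadratic terms satisfy
$$\sum_{i<j}(x_j-x_i-\pi)^2+\Big(\sum_ix_i-\tau\Big)^2=h\sum_i(x_i-t_i)^2+\text{const},$$
because both sides have Hessian $2nI$ and are stationary at $x=t$. In the reflected cases the pair $i<j$ contributes $2(x_j-\pi)^2+2x_i^2$, and the total is again $h\sum_i(x_i-t_i)^2+\text{const}$. Dividing by $2s$ gives $\lambda\sum_iu_i^2$.

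We have obtained (4.1), together with further terms $V(g)$ whose integer constant exceeds $D$. On the cube $[-R,R]^N$ these have $g\ge D-2R$. Since $V$ decays at rate $\lambda$, their sum is negligible. Hence the true conditional law, further conditioned on the cube, is at negligible distance from $\nu$, uniformly in $(Y,\tau)$.

The true vector $u$ lies in the cube except with negligible probability. In the reflected cases this is Lemma 2.1 for the intervals $[0,x_i]$. In the unitary case the lemma gives $|u_i-u_j|\le R/4+1$, while the average of the $u_i$ is $-\sqrt s\,\eta_0/(2\pi)$. Averaging over $(Y,\tau)$ and applying Theorem 3.1 proves the first assertion.

Under $\Gamma$, the variable $\varphi'(x)$ is normal. Its mean is at most $C\sum_kka_k\le Cs^{-1}\log n$ in modulus, and its variance is at most $C\sum_kk^2a_k\coth(sk)\le Cs^{-2}\log n$. For $\varphi''(x)$ the corresponding bounds are $Cs^{-2}$ and $Cs^{-4}$. The right-hand sides of (4.2) are $R/s$ and $R/(2s^2)$, and $R\ge C_0\log n$. A union bound over a grid of $Cn$ points proves the second assertion. ∎

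## 5 Decoupling distant eigenvalues

Throughout this section, $\tau$ and a smooth periodic function $\varphi$ satisfying (4.2) are fixed.

Call an index $i$ *interior* if $2D<i\le N-2D$ in the reflected cases. In the unitary case every index is interior. For interior $i$, the function $W_i$ is $C$-Lipschitz on $[-R,R]$, and $u_i$ occurs only in gaps of the first kind.

A *window* is a set of $D$ consecutive indices. A state of a window is *admissible* if $|u_i|\le R$ and $i+u_i$ is nondecreasing there. The admissible states form a convex set of diameter at most $2R^2$, which contains $0$.

Let $J$ be an interval of at least $D$ indices, and let $b,b'$ be admissible states of the windows just to its left and right. Denote by $\nu_J^{b,b'}$ the law of $u_J$ defined by the terms of (4.1) that involve $J$. Since $H$ has range $D$, this is the conditional law of $u_J$ given all other coordinates. In the reflected cases $J$ may contain $1$ or $N$, and the corresponding window is then absent. We always assume that the windows are disjoint, and that they and the $D$ indices of $J$ next to each of them are interior.

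### 5.1 Dependence on the boundary values

**Lemma 5.1.** *There is $\Lambda=\operatorname{poly}(R)$ such that, for every bounded function $f$ of $u_J$,*
$$|\nabla_b\,\mathbb Ef|\le\Lambda\,(\operatorname{Var}f)^{1/2},$$
*where the expectation and variance refer to $\nu_J^{b,b'}$. The same holds for $b'$.*

*Proof.* Relabel so that $J$ begins at $1$, and let $g=1+u_1-u_0$ be the gap across its left end. The function $e^{-V}$ is continuously differentiable on $\mathbb R$. We may therefore differentiate under the integral sign, and obtain $\nabla_b\mathbb Ef=-\operatorname{Cov}(f,\nabla_bH)$. For $t>0$,
$$2/t-\lambda\le-V'(t)\le2/t. \tag{5.1}$$
Every gap between the left window and $J$ is at least $g$, so $|\nabla_bH|^2\le4D^3/g^2$. It suffices to prove that $\mathbb Eg^{-2}\le\operatorname{poly}(R)$.

Let $m=4R$, and condition on all coordinates other than $u=(u_1,\dots,u_m)$. This vector ranges over a convex polytope. Let $u^*$ interpolate linearly between $u_0$ and $u_{m+1}$. It lies in the polytope, and its consecutive gaps, including the value $g^*$ of $g$, lie in $[1/2,3/2]$.

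Write $H=V(g)+H_1$, keeping only the terms that involve $u$. Since $H_1$ is convex, $V\ge0$, and the $W_i$ are Lipschitz,
$$(u^*-u)\cdot\nabla H_1(u)\le H_1(u^*)-H_1(u)\le\operatorname{poly}(R).$$

The vector field $e^{-H}(u^*-u)/g$ is smooth up to the boundary of the polytope, because $e^{-V(g)}$ has a double zero at $g=0$. It never points outward. The divergence theorem gives
$$0\ge\mathbb E\Big[-\frac{m-1}g-\frac{g^*}{g^2}-V'(g)\frac{g^*-g}g-\frac{(u^*-u)\cdot\nabla H_1}g\Big].$$
By (5.1), the right-hand side is at least $g^*\,\mathbb Eg^{-2}-\operatorname{poly}(R)\,\mathbb Eg^{-1}$. Both expectations are finite, and $\mathbb Eg^{-1}\le(\mathbb Eg^{-2})^{1/2}$. Hence $\mathbb Eg^{-2}\le\operatorname{poly}(R)$. ∎

We also use the Brascamp–Lieb inequality [6]: if a density $e^{-H}$ on a convex domain satisfies $\operatorname{Hess}H\ge\lambda I$, then $\operatorname{Var}F\le\lambda^{-1}\mathbb E|\nabla F|^2$.

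**Lemma 5.2.** *There is $\ell_0=\operatorname{poly}(R)$ with the following property. Suppose that $J$ consists of interior indices, and that a window $S\subset J$ has at least $\ell_0$ indices of $J$ on each side. Then any two of the laws $\nu_J^{b,b'}$ have marginals on $S$ at distance at most $2^{1-R}$.*

*Proof.* Fix $b'$, and let $K=\lceil16R^4\Lambda^4/\lambda\rceil$. Let $\Omega_1,\dots,\Omega_K$ be consecutive disjoint windows at the left end of $J$. Let $f$ take values in $[0,1]$ and depend only on a window of $J$ to the right of $\Omega_K$.

Put $f^{(a)}=\mathbb E[f\mid u_{\Omega_a}]$. Since $H$ has range $D$, this function of $u_{\Omega_a}$ does not depend on $b$. Lemma 5.1, applied to the part of $J$ to the right of $\Omega_a$, gives $|\nabla f^{(a)}|\le\Lambda$.

The average $F=K^{-1}\sum_af^{(a)}$ has the same expectation as $f$ for every $b$. Its summands depend on disjoint sets of variables, so $|\nabla F|^2\le\Lambda^2/K$. Lemma 5.1 and the Brascamp–Lieb inequality give
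$$|\nabla_b\mathbb Ef|=|\nabla_b\mathbb EF|\le\frac{\Lambda^2}{\sqrt{\lambda K}}\le\frac1{4R^2}.$$
Thus $\mathbb Ef$ varies by at most $1/2$ over the admissible $b$.

In other words, taking a conditional expectation across $KD$ indices at least halves the oscillation of a function of a window. With $\ell_0=R(K+1)D$ we can do this $R$ times between $S$ and the left boundary. Changing $b$ therefore changes the marginal on $S$ by at most $2^{-R}$. The same argument applies to $b'$. ∎

### 5.2 Sampling in two stages

Let $\ell=\ell_0+4D$. The *separators* are the windows $S_a=\{a\ell+1,\dots,a\ell+D\}$ for $1\le a<\lfloor N/\ell\rfloor$, together with $S_0$ in the unitary case. The remaining indices form intervals of length between $\ell-D$ and $2\ell$, which we call *blocks*.

Let $J_a$ be $S_a$ extended by $\ell_0$ indices on each side. It meets no other separator, and it and its two neighboring windows are interior. Let $\pi_a$ be the marginal of $\nu_{J_a}^{0,0}$ on $S_a$.

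**Theorem 5.3.** *Draw the states of the separators independently from the laws $\pi_a$. Then draw the blocks independently from their conditional laws given the adjacent separators. The result is within distance $2^{1-R}n$ of $\nu$.*

*Proof.* Under $\nu$, the conditional law of $u_{S_a}$ given any collection of other separators is a mixture of marginals of the laws $\nu_{J_a}^{b,b'}$. By Lemma 5.2, it is within $2^{1-R}$ of $\pi_a$. Coupling the separators one at a time shows that their joint law is within $2^{1-R}n$ of the product of the $\pi_a$. The second stage is exact, since no term of $H$ involves two different blocks. ∎

*Remark 5.4.* In this procedure, two sets of coordinates at distance more than $5\ell$ are independent, the distance being cyclic in the unitary case. Theorems 4.1 and 5.3 thus show that the labeled free phases are, up to a negligible error, a mixture over $\Gamma$ of sequences with range of dependence $\operatorname{poly}(R)$.

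## 6 Computing a single eigenvalue

All the long-range dependence is now carried by $\tau$ and $\varphi$. The field $\varphi$ involves on the order of $n$ Gaussian variables, so we first show how to evaluate it while reading only a few random bits.

### 6.1 Evaluating the random field

**Lemma 6.1.** *For every $q\ge1$, a sample $Y$ from $\Gamma$ and a real trigonometric polynomial $\varphi^\circ$ can be defined as functions of an array of random bits so that the following holds except with negligible probability. The $C^2$ norm of $\varphi^\circ-\varphi$ is negligible, and for every $x$ the value $\varphi^\circ(x)$ can be computed to within $2^{-q}$ in a number of bit operations polynomial in $R$ and $q$.*

*Proof.* Let $r=q+\lceil C\log n\rceil$. Let $T(t)$ be the multiple of $\int_0^ty^r(1-y)^r\,dy$ with $T(1)=1$. Define
$$\chi(t)=\begin{cases}\sin\big(\frac\pi2T(2t-1)\big),&\frac12\le t\le1,\\[2pt] \cos\big(\frac\pi2T(t-1)\big),&1\le t\le2,\end{cases}$$
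and $\chi=0$ elsewhere. Then $\chi\in C^r$. In this proof the level $j$ ranges over $0\le j\le\log_2n$, and we have $\sum_j\chi(k/2^j)^2=1$ for $1\le k\le M$.

Let $L_j=2^{j+1}$, and let $\zeta_{j,l}$, for $0\le l<L_j$, be independent standard complex normal variables. Each is obtained from its own sequence of bits by the Box–Muller formula. Except with negligible probability they all have modulus at most $R$, and each can then be computed accurately from polynomially many bits. Put
$$Z_k=\sum_j\chi(k/2^j)\,L_j^{-1/2}\sum_l\zeta_{j,l}\,e^{-2\pi\mathrm ikl/L_j}.$$
The integers $k$ with $\chi(k/2^j)\ne0$ are distinct modulo $L_j$. Hence $Z_1,\dots,Z_M$ are independent standard complex normal variables. We take $\sqrt2\operatorname{Re}Z_k$ and $-\sqrt2\operatorname{Im}Z_k$ as the standardized cosine and sine coordinates of $Y$.

Let $\kappa(k)=2\sqrt{\gamma a_k\coth(sk)}$. In the unitary case, $\varphi(x)=\operatorname{Re}\sum_{k\le M}\kappa(k)Z_ke^{\mathrm ikx}$. In the reflected cases, by (2.2), $\varphi$ is the even part of this expression plus
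$$(-1)^\alpha A(x)+(-1)^\beta A(x+\pi)-A(2x).$$
Write $A(x)=\sum_j\sum_{k\le M}a_k\chi(k/2^j)^2\cos kx$, and define $\varphi^\circ$ by dropping the restriction $k\le M$ in both sums. The change is negligible in $C^2$, because $\kappa(k)$ and $a_k$ are at most $n^Ce^{-sk}$. Now
$$\sum_k\kappa(k)Z_ke^{\mathrm ikx}=\sum_{j,l}\zeta_{j,l}\,F_j\Big(x-\frac{2\pi l}{L_j}\Big),\qquad F_j(x)=L_j^{-1/2}\sum_k\kappa(k)\chi(k/2^j)e^{\mathrm ikx}.$$

The function $\kappa$ extends analytically to $\operatorname{Re}k>0$. The polynomial $T$ has degree $2r+1$ and is bounded by $1$ on $[0,1]$, so it is bounded by $C$ within distance $r^{-2}$ of that interval. Thus each of the two pieces of $\kappa(k)\chi(k/2^j)$ is analytic and bounded by $n^C$ within distance $c2^j/r^2$ of its interval. By Cauchy's estimate, the $r$th derivative is at most $n^C(Cr^32^{-j})^r$.

Summing by parts $r$ times gives $|F_j(x)|\le n^C2^{-r}$ whenever $\operatorname{dist}(x,2\pi\mathbb Z)\ge Cr^32^{-j}$. Only $O(r^3)$ values of $l$ are therefore needed at each level.

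To evaluate $F_j$, split the range of $k$ into $O(r^2)$ intervals on which Taylor polynomials of degree $O(r)$ give the required accuracy. It remains to compute sums $\sum_{0\le k<L}k^me^{\mathrm ikx}$ with $L\le2n$ and $m=O(r)$. The binomial theorem expresses the sums of length $2L$ through those of length $L$, so $O(\log n)$ steps suffice. All numbers involved have size at most $n^{O(r)}$, so polynomially many bits suffice. The modified function $A$ is evaluated in the same way. ∎

### 6.2 Sampling the $k$th eigenvalue

We reserve disjoint parts of the array $\omega$ for $\tau$, for each $\zeta_{j,l}$, for each separator, and for each block. In Algorithm 6.1 the crystal is defined with $\varphi^\circ$ in place of $\varphi$. Every sampling step uses Lemma 2.2 with $q=R$, and is cut off with a default answer if it exceeds its time bound.

> **Algorithm 6.1.** One free phase of a Haar-distributed matrix.
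>
> **function** Separator($a$)
> 1. Sample from $\nu_{J_a}^{0,0}$, using the bits reserved for $S_a$.
> 2. **return** the coordinates in $S_a$.
>
> **function** Phase($i$)
> 1. If $i$ lies in a separator $S_a$, take $\tilde u_i$ from Separator($a$).
> 2. Otherwise let $J$ be the block containing $i$. Obtain $b,b'$ by calling Separator on its neighbors. Sample $\tilde u_J$ from $\nu_J^{b,b'}$, using the bits reserved for $J$.
> 3. **return** $\tilde x_i=t_i+2\pi\tilde u_i/h$, to $R$ bits.

The main result of the paper is the following.

**Theorem 6.2.** *Let $G$ be one of $U(n)$, $O(n)$, $SO(n)$, $O^-(n)$, or $Sp(n)$, with $n\ge2$. There is a deterministic algorithm that, given $G$, $p\ge1$, an index $1\le k\le n$, and access to an array of bits $\omega$, returns a number $\tilde\theta_k$ after at most $C(\log n+p)^C$ bit operations. If the bits are independent and fair, then $\omega$ can be coupled with a Haar-distributed matrix in $G$ so that*
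$$\mathbb P\Big(\max_{1\le k\le n}|\tilde\theta_k-\theta_k|>2^{-p}\Big)\le2^{-p}.$$

*Proof.* For $O(n)$, one reserved bit chooses between $SO(n)$ and $O^-(n)$. We consider the other cases.

If $n<R^{C_1}$, apply Lemma 2.2 to the Weyl density of the ordered free phases, which is log-concave. We take an equally spaced interior configuration as $u^*$. Every call regenerates the same sample, at cost $\operatorname{poly}(R)$. From now on, let $n\ge R^{C_1}$.

*Cost.* By Theorem 4.1 and Lemma 6.1, $\varphi^\circ$ is regular except with negligible probability. We check the hypotheses of Lemma 2.2 in that case. Each interval sampled has $\operatorname{poly}(R)$ indices. Interpolate linearly between the two nearest boundary values, using $u_1=1/2$ or $u_N=-1/2$ where a window is absent. Multiply the result by $1-1/(8R)$ to obtain $u^*$.

The ball of radius $1/16$ about $u^*$ lies in the cube. On this ball all gaps are at least $1/8$, and in the reflected cases all phases are at least $c/n$ away from $0$ and $\pi$. The singular terms of $H$ are nonnegative, and the others are $C$-Lipschitz. Hence $H-H(u^*)$ is at least $-\operatorname{poly}(R)$ everywhere, and at most $\operatorname{poly}(R)$ on the ball.

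Lemma 2.2 therefore needs $\operatorname{poly}(R)$ values of $\varphi^\circ$, each to $\operatorname{poly}(R)$ bits. We fix this precision as the parameter $q$ of Lemma 6.1. A call to Phase performs at most three sampling steps, so it costs $\operatorname{poly}(R)$ bit operations. The cutoff makes this bound valid for every $\omega$.

*Joint law.* A separator receives the same state whenever it is computed, and so does a block. The calls to Phase therefore define a single vector $\tilde u$.

Given the bits that define $\tau$ and $\varphi^\circ$, this vector is produced by the procedure of Theorem 5.3, with two changes. First, each of at most $n$ sampling steps has error at most $2^{-R}$. Second, the blocks are sampled with rounded boundary values. Rounding preserves admissibility, and by Lemma 5.1 it changes the law of each block by at most $\operatorname{poly}(R)2^{-R}$.

Replacing $\varphi^\circ$ by $\varphi$ changes $H$ uniformly by a negligible amount. By Theorems 5.3 and 4.1, the law of $(\tau,\tilde u)$ is thus at negligible distance from the law of $(\tau,\lfloor u\rfloor_R)$ for a Haar matrix. We couple the two so that they agree except with negligible probability. On the event of agreement, $|\tilde x_i-x_i|\le C2^{-R}$ for all $i$.

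*Ordering.* In the reflected cases the ordered phases are $x_1,\dots,x_N,2\pi-x_N,\dots,2\pi-x_1$, with any fixed phases $0$ and $\pi$ inserted at known positions. At most one call to Phase gives $\tilde\theta_k$.

In the unitary case $\theta_k=x_{i_0+k-1}$, where $i_0$ is the least index with $x_{i_0}\ge0$. Since $|u_i|\le R$, there are $O(R)$ candidates for $i_0$, and we test them by calling Phase. The test is correct unless some eigenvalue is within $C2^{-R}$ of $1$, which has negligible probability by rotation invariance.

Finally, we choose $C_0$ so that the total error probability and $C2^{-R}$ are both at most $2^{-p}$. ∎

*Remark 6.3.* The event in Theorem 6.2 concerns all indices at once, so the guarantee is unaffected by the number of requests or by the way they are chosen. On this event, bisection in $k$ gives at polylogarithmic cost the exact number of eigenvalues in any arc whose endpoints are more than $2^{-p}$ from the spectrum. With $n$ processors sharing $\omega$, the whole spectrum is obtained in polylogarithmic time.

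### 6.3 Prescribed determinant

The determinant depends on all the eigenvalues, and the algorithm knows only the noisy value $\tau$ of its phase. This gives a weaker statement, which covers $SU(n)$ when $\vartheta=0$.

**Corollary 6.4.** *Let $\vartheta$ be given, and let $U_\vartheta$ have the Haar law on $U(n)$ conditioned on $\det U_\vartheta=e^{\mathrm i\vartheta}$. There is an algorithm with the cost in Theorem 6.2 whose outputs can be coupled with $U_\vartheta$ and a random angle $\delta$ so that, with probability at least $1-2^{-p}$:*

1. *the $n$ outputs are within $2^{-p}$ of the eigenvalues of $e^{\mathrm i\delta}U_\vartheta$, listed in cyclic order;*
2. *$|\delta|=O\big(n^{-3/2}(\log n+p)\big)$.*

*After a single precomputation of cost $n(\log n+p)^{O(1)}$, one can take $\delta=0$.*

*Proof.* Let $j$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. Multiplying a Haar unitary matrix by $\exp\big(\mathrm i(\vartheta-\sum_ix_i+2\pi j)/n\big)$ gives a matrix of determinant $e^{\mathrm i\vartheta}$. Its law is invariant under left multiplication by $SU(n)$, and so is the law of $U_\vartheta$.

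The sum $\sum_ix_i$ can be precomputed, up to a negligible error, from all $n$ phases. This proves the last assertion, and also settles the case $n<R^{C_1}$. Otherwise, use $\tau$ in place of $\sum_ix_i$. This introduces the rotation $\delta=-\sqrt s\,\eta_0/n$, and $|\delta|\le Rn^{-3/2}$ except with negligible probability. ∎

### 6.4 Pseudorandom matrices with large powers

Because the algorithm of Theorem 6.2 keeps no state, it can be run on a superposition of indices. This yields a unitary counterpart of the fast-forward permutations of Naor and Reingold [7]. For a unitary matrix $U$ on $m$ qubits, let $\mathcal O_U$ be the operator $|t\rangle|v\rangle\mapsto|t\rangle U^t|v\rangle$, where $|t|\le2^m$.

**Corollary 6.5.** *Assume that quantum-secure one-way functions exist. Then there is a family of unitary matrices $U$ on $m$ qubits, indexed by keys of polynomial length, with two properties. The operator $\mathcal O_U$ can be implemented to within $2^{-m}$ in time polynomial in $m$. Every polynomial-time quantum algorithm with oracle access to $\mathcal O_U$ distinguishes a random key from a Haar matrix with advantage that decays faster than any power of $1/m$.*

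*Proof.* Under the assumption, there are pseudorandom functions secure against superposition queries [25]. There are also pseudorandom unitaries $T$ secure against queries to both $T$ and $T^*$ [20]. Apply Theorem 6.2 with $n=2^m$ and $p=2m$, taking for $\omega$ the table of a pseudorandom function, and set
$$U=T\operatorname{diag}(e^{\mathrm i\tilde\theta_1},\dots,e^{\mathrm i\tilde\theta_n})\,T^* .$$
To apply $\mathcal O_U$, apply $T^*$, multiply the basis vector $|t\rangle|k\rangle$ by $e^{\mathrm it\tilde\theta_k}$, and apply $T$.

For security, first replace $\omega$ by random bits. Then replace $T$ by a Haar matrix. In this second step the random array can be simulated efficiently, by a function with polynomially bounded independence [26]. Finally replace $\tilde\theta_k$ by $\theta_k$. Outside an event of probability $2^{-2m}$, this changes each oracle call by at most $2^{-m}$ in norm. The resulting matrix is Haar distributed, by the conjugation invariance of Haar measure. ∎

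## 7 Conclusions

We have shown that any eigenvalue of a Haar matrix from $U(n)$, $O(n)$, $SO(n)$, $O^-(n)$, or $Sp(n)$ can be sampled in time polylogarithmic in the order and in the inverse of the error, consistently with all the others. The two ingredients are a Gaussian field, which carries the long-range fluctuations, and a short-range crystal, which can be sampled block by block.

The exponent in our bound is large, and we have not implemented the method. We do not claim that it competes with [13] at orders for which the whole spectrum can be stored. For $SU(n)$ we have not removed the small rotation in Corollary 6.4 at polylogarithmic cost. Theorem 3.1 uses the determinantal form of the density, so other circular $\beta$-ensembles would require a new argument.
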